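# Optimal confidence bounds for the mean residual life distance to exponentiality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean residual life statistic of Baringhaus and Henze estimates a distance $\Delta_a$ to the exponential family, where $a\ge0$ is a tuning parameter. Ebner (2022) proposed a confidence interval for $\Delta_a$ and asked whether it can be shortened. We show that its variance formula omits a term, and we find the shortest asymptotic length of intervals that are uniformly valid under a bound on the third moment. Our main results concern uniform asymptotic validity over *all* life distributions with finite mean. For $a>0$, no such lower confidence bound is consistent at any non-exponential law that is new better than used in expectation (NBUE). For $a=0$, in contrast, we construct one that converges at rate $n^{-1/2}$ at every law with finite third moment. Where the limiting variance is positive, we give its asymptotic margin explicitly and prove that the margin cannot be reduced. At NBUE laws this margin is strictly larger than the usual efficiency bound.

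## 1 Introduction

We determine how accurately one can bound the distance to exponentiality that underlies the tests of Baringhaus and Henze (2000, 2008). Let $\mathcal F$ be the class of all distributions on $(0,\infty)$ with finite mean. For $G\in\mathcal F$ with mean $\mu_G$, write
$$S_G=1-G,\qquad \Psi_G(y)=\int_y^\infty S_G(t)\,dt,\qquad z_G=\Psi_G-\mu_GS_G,\qquad m_k(G)=\mu_G^{-k}\int x^k\,dG(x).$$
Integrals without limits extend over $(0,\infty)$, and they refer to Lebesgue measure unless another measure is shown. The function $z_G$ vanishes identically if and only if $G$ is exponential, see Shanbhag (1970). If $z_G\le0$, then $G$ is called NBUE. This class contains all laws with increasing failure rate. For $a\ge0$, put
$$\Delta_a(G)=\int z_G^2\,w_{\mu_G}\in[0,\infty],\qquad w_s(y)=s^{-3}\exp(-ay/s).$$
This functional is scale invariant. If $\widehat F_n$ is the empirical distribution of an iid. sample $X_1,\dots,X_n$, the test statistic is $T_{n,a}=n\Delta_a(\widehat F_n)$.

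Fix $\alpha\in(0,1)$, and let $u=\Phi^{-1}(1-\alpha/2)$, where $\Phi$ is the standard normal distribution function. Building on Baringhaus et al. (2017), Ebner (2022) proposed the interval
$$I_{n,a}=\big[T_{n,a}/n\pm u\,\widehat\sigma_{n}/\sqrt n\big]$$
for $\Delta_a$, together with a procedure for validating a neighbourhood of the model. The interval was conservative in most of his simulations, and he left open whether its length can be improved.

A lower bound on the length requires some uniformity in the coverage. We call a lower confidence bound $L_n$ *honest on* $\mathcal C\subset\mathcal F$ if
$$\limsup_{n\to\infty}\ \sup_{G\in\mathcal C}\mathbb P_G\big(L_n>\Delta_a(G)\big)\le\alpha,$$
and we use the term likewise for upper bounds and intervals.

Such questions have mostly been studied for the mean. Bahadur and Savage (1956) showed that a small mass far from the data rules out inference on an unrestricted mean. Romano and Wolf (2000) and Derumigny et al. (2025) obtain efficient honest intervals under bounded support and bounded kurtosis, respectively. Deep et al. (2025) find optimal widths as $\alpha\to0$, and Zhu and Duchi (2026) treat lower bounds when the lower endpoint of the support is known. Donoho (1988) showed that semicontinuous functionals admit one-sided inference without such restrictions. These works do not give the optimal constant at a fixed level when the model is unrestricted and the influence function is unbounded in the unfavourable direction. That is the situation for $\Delta_a$ at a non-exponential NBUE law.

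Our main result solves this problem for $a=0$. Let $\tau^2$ be the variance of the influence function of $\Delta_0$ at $F$, let $d$ be its slope at infinity, and define
$$b=\tfrac23\max(-d,0)^{3/2},\qquad C_\alpha(\tau,b)=\sup_{0\le\kappa<\log(1/\alpha)}\Big\{\tau\,\Phi^{-1}(1-\alpha e^{\kappa})+b\sqrt\kappa\Big\}.\tag{1}$$
We construct a bound $L_n^*$ that is honest on all of $\mathcal F$ and satisfies
$$L_n^*=\frac{T_{n,0}}n-\frac{C_\alpha(\tau,b)+o_{\mathbb P}(1)}{\sqrt n}$$
whenever $m_3(F)<\infty$ and $\tau>0$. No bound that is honest on $\mathcal F$ has this form with a smaller constant, even at a single such $F$.

**Remark 1.1.** The constant has the following origin. Let $F$ have mean one. A mass $\kappa/n$ at the point $s\sqrt{n/\kappa}$ remains unobserved with probability about $e^{-\kappa}$, and it changes $\Delta_0$ by about
$$\sqrt{\kappa/n}\,\big(ds+s^3/3\big).$$
If $d<0$, the linear term alone would make inference at rate $n^{-1/2}$ impossible. The cubic term comes from the second-order part of the functional. It is of exactly the same order in $n$, and it limits the decrease to $b\sqrt{\kappa/n}$. Every weight $\exp(-ay)$ with $a>0$ removes this term.

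Section 2 gives the limiting variance under alternatives and explains the coverage observed by Ebner (2022). Section 3 answers his question under a moment bound. Section 4 contains the results without a moment bound, and Section 5 lists some open problems.

## 2 Limiting distribution under fixed alternatives

In this section the underlying law has a finite second moment. Throughout the paper, $K$ denotes constants that depend only on $a$. For $G\in\mathcal F$ with $m_2(G)<\infty$ and $\mu=\mu_G$, define
$$\begin{aligned}
c_G&=\mu^{-1}\int(3-ay/\mu)\,z_G^2(y)\,w_\mu(y)\,dy,\\
\varphi_G(x)&=2\int\big[(x-y-\mu)\mathbf 1\{x>y\}-z_G(y)-(x-\mu)S_G(y)\big]z_G(y)w_\mu(y)\,dy,\\
\psi_G(x)&=\varphi_G(x)-c_G\,(x-\mu).
\end{aligned}$$
Both functions are centred under $G$. We use the scale invariant quantities
$$\sigma_a^2(G)=\int\varphi_G^2\,dG,\qquad \tau_a^2(G)=\int\psi_G^2\,dG,\qquad d_a(G)=\mu\Big(2\int Gz_Gw_\mu-c_G\Big),$$
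and we write $\widehat\sigma_n,\widehat\tau_n,\widehat d_n$ for the values of $\sigma_a,\tau_a,d_a$ at $\widehat F_n$. Here $\sigma_a^2$ and $\widehat\sigma_n^2$ are the variance and the estimator of Ebner (2022, Section 3).

If $F$ has mean one and $m=m_2(F)<\infty$, then $|z_F|\le1$ and $\int(\Psi_F+S_F)\le2m$. The function $\psi_F$ is Lipschitz, and almost everywhere
$$\psi_F'(x)=d_a(F)-2z_F(x)e^{-ax}-2\int_x^\infty z_F(y)e^{-ay}\,dy.\tag{2}$$
In particular, $\psi_F(x)/x\to d_a(F)$ as $x\to\infty$. Moreover, $|c_F|$, $|d_a(F)|$ and $|\psi_F'|$ are at most $Km$, and $|\psi_F(x)|\le Km(1+x)$.

To compare another law $G\in\mathcal F$ with $F$, we put
$$h=S_G-S_F,\qquad H=\Psi_G-\Psi_F,\qquad W=\int|h|,\qquad V=\int(1+y)|h(y)|\,dy.$$

**Lemma 2.1.** *Let $\mu_F=1$, $m=m_2(F)<\infty$ and $W\le1/2$. Then*
$$\Delta_a(G)=\Delta_a(F)+\int\psi_F\,dG+\mathbf 1\{a=0\}\,\mu_G^{-3}\int H^2+R,\qquad |R|\le K\Big(mW^2+\int h^2\Big).$$
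*The term with $H^2$ is omitted for $a>0$. For $a=0$, both sides may be infinite.*

*Proof.* Put $\mu=\mu_G$ and $\zeta_s=\Psi_F-sS_F$. We have $|H|\le W$, $H(0)=\mu-1$ and $z_G=\zeta_\mu+(H-\mu h)$. For $s\in[1/2,3/2]$, the function $w_s$ and its first two derivatives in $s$ are uniformly bounded. Taylor's formula in $s$ therefore gives
$$\int\zeta_\mu^2w_\mu=\Delta_a(F)-(\mu-1)\Big(2\int S_Fz_Fw_1+c_F\Big)+R_1,$$
$$2\int\zeta_\mu(H-\mu h)w_\mu=2\int z_F(H-h)w_1+R_2,$$
where $|R_1|\le KmW^2$ and
$$|R_2|\le KW\int(\Psi_F+S_F)(|H|+|h|)\le KmW^2.$$
The $G$-integral of $x\mapsto(x-y-1)\mathbf 1\{x>y\}-z_F(y)$ is $H(y)-h(y)$. By Fubini's theorem, the two linear terms thus add up to $\int\psi_F\,dG$.

The remaining term is $\int(H-\mu h)^2w_\mu$. For $a>0$ it is at most $K(W^2+\int h^2)$. For $a=0$, we use $H'=-h$ to write it as
$$\mu^{-3}\Big(\int H^2-\mu(\mu-1)^2+\mu^2\int h^2\Big).\qquad\square$$

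**Lemma 2.2.** *Let $\mu_F=1$, $m=m_2(F)<\infty$ and $V\le1/2$. Then*
$$|d_a(G)-d_a(F)|+|\tau_a^2(G)-\tau_a^2(F)|+|\sigma_a^2(G)-\sigma_a^2(F)|\le Km^3V.$$

*Proof.* The numbers $|\mu_G-1|$, $\int|h|$ and $\int|H|$ are at most $V$. Hence $\int|z_G-z_F|\le KV$. Also, $w_s$ and $\partial_sw_s$ change uniformly by at most $KV$ between $s=1$ and $s=\mu_G$. Exchanging one factor at a time in the definitions yields
$$|c_G-c_F|+|d_a(G)-d_a(F)|\le KmV,\qquad|\psi_G(x)-\psi_F(x)|\le KmV(1+x).$$
Since $\int x^2dG\le m+2V$, it follows that $\int|\psi_G^2-\psi_F^2|\,dG\le Km^3V$. Furthermore,
$$\Big|\int\psi_F^2\,d(G-F)\Big|=2\Big|\int\psi_F\psi_F'h\Big|\le Km^2V.$$
The same estimates hold for $\varphi$. $\square$

**Theorem 2.3.** *If $a\ge0$ and $m_2(F)<\infty$, then under $F$*
$$\sqrt n\big(T_{n,a}/n-\Delta_a(F)\big)\xrightarrow{\mathcal D}\mathrm N\big(0,\tau_a^2(F)\big),$$
*and $\widehat\sigma_n$, $\widehat\tau_n$ and $\widehat d_n$ are consistent.*

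*Proof.* Assume $\mu_F=1$, and take $G=\widehat F_n$. Then $\mathbb E\int h^2\le1/n$ and
$$\mathbb E|h|\le\min\big(2S_F,\sqrt{S_F/n}\big).\tag{3}$$
Dominated convergence gives $\mathbb EV\to0$, so Lemma 2.2 proves consistency. The right-hand side of (3) is at most $2n^{-1/3}S_F^{2/3}$, and $S_F(y)\le m/y^2$. Thus $W=O_{\mathbb P}(n^{-1/3})$, and $\sqrt nR=o_{\mathbb P}(1)$ in Lemma 2.1.

It remains to show $\sqrt n\int H^2=o_{\mathbb P}(1)$. Fix $\varepsilon>0$. With probability tending to one, no observation exceeds $\varepsilon\sqrt n$. In that case $H=H_1-r$, where $H_1(y)$ is the centred average of $(X_j-y)_+\mathbf 1\{X_j\le\varepsilon\sqrt n\}$ and $r(y)=\mathbb E[(X_1-y)_+\mathbf 1\{X_1>\varepsilon\sqrt n\}]$. We have
$$\mathbb E\int H_1^2\le\frac{\varepsilon m}{3\sqrt n},\qquad\int r^2\le r(0)\int r\le\frac{\big(\mathbb E[X_1^2\mathbf 1\{X_1>\varepsilon\sqrt n\}]\big)^2}{2\varepsilon\sqrt n}=o(n^{-1/2}).$$
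As $\varepsilon$ is arbitrary, the central limit theorem for $\psi_F(X_j)$ completes the proof. $\square$

**Remark 2.4.**

1. Equation (10) of Ebner (2022) states this limit with $\sigma_a^2$ in place of $\tau_a^2$, assuming three moments. The derivation in effect replaces $w_{\overline X_n}$ by $w_1$, where $\overline X_n$ is the sample mean. This is harmless under exponentiality, but under alternatives it drops the term $c_F(x-1)$.
2. If $F$ is not exponential and its support is the whole half-line, then $\tau_a(F)>0$. Otherwise $\psi_F\equiv0$, and hence $d_a(F)=0$. Taking $\mu_F=1$, we see from (2) that $Z(x)=\int_x^\infty z_F(y)e^{-ay}dy$ solves $Z'=Z$. Since $Z$ is bounded, this forces $z_F\equiv0$.

**Corollary 2.5.** *If $m_2(F)<\infty$ and $\tau_a(F)>0$, the coverage probability of $I_{n,a}$ tends to $2\Phi(u\sigma_a/\tau_a)-1$. Moreover, for every $a\ge0$:*

1. *If $F=\Gamma(\beta,\beta)$, then $\sigma_a^2=\tau_a^2+c_F^2/\beta$. In particular, $\tau_0^2=\sigma_0^2-9\Delta_0^2/\beta$.*
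2. *Over the two-point laws with $\tau_a>0$, the limiting coverage has infimum $0$ and supremum $1$.*

*Proof.* The limit follows from Theorem 2.3. For the first statement, let $G_s$ be the law of $sX_1$, so that $\Delta_a(G_s)=\Delta_a(F)$. As $s\to1$, the quantities $W$, $V$ and $\sup|h|$ are $O(|s-1|)$. Since $\int H^2\le WV$, Lemma 2.1 gives $\int\psi_F\,dG_s=O((s-1)^2)$. The score of this scale family at $s=1$ is $\beta(x-1)$. Differentiating, we find that $\psi_F(X_1)$ and $X_1$ are uncorrelated. The identity now follows from $\varphi_F(x)=\psi_F(x)+c_F(x-1)$.

For the second statement, put mass $p$ at $1+(1-p)\varepsilon$ and mass $1-p$ at $1-p\varepsilon$. Then $z_F(y)$ equals $-y$ to the left of the atoms, $-p+O(\varepsilon)$ between them, and $0$ to their right. As $\varepsilon\to0$,
$$c_F\to\int_0^1(3-ay)y^2e^{-ay}dy=e^{-a},\qquad d_a(F)\to-e^{-a}.$$
By (2), $\psi_F'\to(2p-1)e^{-a}$ and $\varphi_F'\to2pe^{-a}$ uniformly between the atoms. Hence $\tau_a/\sigma_a\to|2p-1|/(2p)$, and this limit takes every positive value as $p$ ranges over $(0,1/2)$. $\square$

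Table 1 shows that the corollary accounts for the overcoverage reported for $a=0$.

| $\beta$ | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|
| $\tau_0/\sigma_0$ | 0.87 | 0.76 | 0.70 | 0.66 | 0.56 |
| limiting coverage | 0.942 | 0.969 | 0.982 | 0.988 | 0.997 |
| simulated coverage, $n=100$ | 0.94 | 0.97 | 0.98 | 0.99 | 0.99 |

*Table 1: The interval $I_{n,0}$ at nominal level 0.9 under $\Gamma(\beta,\beta)$. The first two rows use the rounded values of $\Delta_0$ and $\sigma_0^2$ in Table 3 of Ebner (2022). The last row is from his Table 4.*

## 3 The shortest interval under a moment bound

In this section we work with the classes $\mathcal F_M=\{G\in\mathcal F:m_3(G)\le M\}$. Fix positive numbers $\eta_n\to0$ with $n^\varepsilon\eta_n\to\infty$ for every $\varepsilon>0$, for example a small multiple of $1/\log n$. A random sequence is called *negligible* if it is $O_{\mathbb P}(n^{-\varepsilon})$ for some $\varepsilon>0$. The next lemma allows slowly growing moments, as needed in Section 4.

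**Lemma 3.1.** *Let the $n$th sample come from $F_n$, where $\mu_{F_n}=1$ and $m_3(F_n)=O(\log^2n)$. Put $\tau_n=\tau_a(F_n)$ and $N_n=\sqrt n(T_{n,a}/n-\Delta_a(F_n))$. Then $\widehat\tau_n-\tau_n$ and $\widehat d_n-d_a(F_n)$ are negligible. If $q_n\to q\in\mathbb R$, then for either sign*
$$\limsup_{n\to\infty}\mathbb P_{F_n}\big(\pm N_n>q_n\tau_n+\eta_n/2\big)\le1-\Phi(q).$$

*Proof.* Write $m_3=m_3(F_n)$, and compare $G=\widehat F_n$ with $F_n$. We have $m_2(F_n)\le m_3$ and $S_{F_n}(y)\le\min(1,m_3/y^3)$. The minimum in (3) is at most $2n^{-1/4}S_{F_n}^{3/4}$. Consequently,
$$\mathbb EW\le\frac{3m_3^{1/3}}{\sqrt n},\qquad\mathbb EV\le\frac{Km_3}{n^{1/4}},\qquad\mathbb E\int h^2\le\frac1n,\qquad\mathbb E\int H^2\le\frac{m_3}{3n}.$$
Lemma 2.2 and $|\widehat\tau_n-\tau_n|^2\le|\widehat\tau_n^2-\tau_n^2|$ give the first assertion. By Lemma 2.1, $N_n$ differs negligibly from $\xi_n=n^{-1/2}\sum_j\psi_{F_n}(X_j)$.

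It thus suffices to bound $\mathbb P(\pm\xi_n>q_n\tau_n+\eta_n/4)$. If $\tau_n\ge\eta_n^2$, the Berry–Esseen inequality and $\mathbb E|\psi_{F_n}(X_1)|^3\le Km_3^4$ give the bound $1-\Phi(q_n)+Km_3^4\eta_n^{-6}n^{-1/2}$. If $\tau_n<\eta_n^2$, Chebyshev's inequality gives $O(\eta_n^2)$. $\square$

For the lower bounds we use the usual local alternatives. Let $\mu_F=1$, $m_2(F)<\infty$ and $\tau_a(F)>0$. Choose a bounded function $g$ with $\int g\,dF=0$, $\int g^2dF=1$ and $\rho=\int\psi_Fg\,dF>0$. By truncating and standardising $\psi_F$, we can make $\rho$ arbitrarily close to $\tau_a(F)$. For fixed $\vartheta\in\mathbb R$ and large $n$, put $dF_{n,\vartheta}=(1+\vartheta g/\sqrt n)\,dF$. Lemma 2.1 shows that
$$\sqrt n\big(\Delta_a(F_{n,\vartheta})-\Delta_a(F)\big)\to\vartheta\rho.\tag{4}$$
The laws $\mathbb P_{n,\vartheta}$ of the samples are locally asymptotically normal with information one, and thus mutually contiguous. For any events $A_n$, the Neyman–Pearson lemma yields
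$$\limsup\mathbb P_{n,\vartheta'}(A_n)\le\Phi\Big(\Phi^{-1}\big(\limsup\mathbb P_{n,\vartheta}(A_n)\big)+|\vartheta-\vartheta'|\Big),\tag{5}$$
also along subsequences, see van der Vaart (1998, Chapters 7 and 15). The second part of the next theorem is an efficiency bound of the type given by Romano and Wolf (2000).

**Theorem 3.2.** *Let $a\ge0$ and $1<M<\infty$.*

1. *The interval $J_{n,a}=[T_{n,a}/n\pm(u\widehat\tau_n+\eta_n)/\sqrt n]$ is honest on $\mathcal F_M$. Its length satisfies $\sqrt n|J_{n,a}|\to2u\tau_a(F)$ in probability for every $F\in\mathcal F_M$.*
2. *Let $m_3(F)<M$. If an interval $I_n$ is honest on $\mathcal F_M$ and $\mathbb P_F(\sqrt n|I_n|\le\ell)\to1$, then $\ell\ge2u\tau_a(F)$.*

*Proof.* The first part follows from Theorem 2.3 and from Lemma 3.1, applied to an arbitrary sequence in $\mathcal F_M$ rescaled to mean one.

For the second part we may assume $\tau_a(F)>0$. Take $\lambda>\ell/\rho$ and $k\in\mathbb N$. For large $n$, the laws $F_{n,j\lambda}$, $0\le j\le k$, belong to $\mathcal F_M$. Let $\alpha_j$ and $\alpha_j'$ be the limiting probabilities under $\mathbb P_{n,j\lambda}$ that $I_n$ lies to the right and to the left of $\Delta_a(F_{n,j\lambda})$, respectively. We pass to a subsequence so that these limits exist. Honesty gives $\alpha_j+\alpha_j'\le\alpha$.

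By (4), for large $n$ an interval of length at most $\ell/\sqrt n$ lies to the right of $\Delta_a(F_{n,j\lambda})$ or to the left of $\Delta_a(F_{n,(j+1)\lambda})$. Contiguity and (5) therefore give
$$\alpha_j+\alpha_{j+1}'\ge\alpha_j+1-\Phi\big(\Phi^{-1}(\alpha_j)+\lambda\big)\ge2\Phi(-\lambda/2).$$
Summing over $j<k$, we obtain $2k\Phi(-\lambda/2)\le(k+1)\alpha$. Since $k$ is arbitrary, $\lambda\ge2u$. Finally, let $\lambda\downarrow\ell/\rho$ and $\rho\to\tau_a(F)$. $\square$

The first row of Table 1 is thus the best factor by which $I_{n,0}$ can be shortened at these gamma laws.

## 4 Confidence bounds without a moment bound

In this section we require honesty on all of $\mathcal F$. The outcome depends on the sign of the slope $d_a$.

**Lemma 4.1.** *Let $a\ge0$. If $F$ is NBUE and not exponential, then all moments of $F$ are finite and $d_a(F)<0$. If $z_F\ge0$ and $m_2(F)<\infty$, then $d_a(F)\ge0$.*

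*Proof.* Let $\mu_F=1$ and $z=z_F$. In the NBUE case $\Psi_F\le-\Psi_F'$, so $\Psi_F(y)\le e^{-y}$ and all moments are finite. In both cases $z(y)=F(y)-\int_0^yS_F$, and therefore
$$d(z^2)=\big(z(y)+z(y-)\big)\,dF-2zS_F\,dy.$$
Write $c_F=2\int z^2e^{-ay}dy+\int z^2\,d(ye^{-ay})$ and integrate the last term by parts. Since $F(y)-z(y)-yS_F(y)=\int_{(0,y]}x\,dF(x)$, this gives
$$d_a(F)=2\int z(y)\Big(\int_{(0,y]}x\,dF(x)\Big)e^{-ay}dy+\int y\big(z(y)+z(y-)\big)e^{-ay}\,dF(y).$$
Both weak inequalities follow.

Suppose that $z\le0$ and $d_a(F)=0$, and put $y_0=\inf\{y:F(y)>0\}$. Both integrals vanish, so right continuity gives $z=0$ on $[y_0,\infty)$. If $y_0>0$, then $z(y_0-)=-y_0$. Hence $F$ has an atom at $y_0$, and the second integral is negative, a contradiction. Thus $z\equiv0$, and $F$ is exponential. $\square$

For $a=0$, the identity $2\int\Psi_GS_G=\mu_G^2$ gives $\Delta_0(G)=\mu_G^{-3}\int\Psi_G^2+\mu_G^{-1}\int S_G^2-1$. It follows that
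$$\mu_G^{-3}\int\Psi_G^2-1\le\Delta_0(G)\le m_2(G)/2.\tag{6}$$

### 4.1 Positive tuning parameters and neighbourhood-of-model validation

For $a>0$ and $s>0$, define
$$D_F(s)=\int\Big(F(sy)-\int_0^yS_F(st)\,dt\Big)^2e^{-ay}dy,\qquad\underline\Delta_a(F)=\inf_{s\ge\mu_F}D_F(s).$$
Then $D_F(\mu_F)=\Delta_a(F)$. The next proof combines the contamination argument of Bahadur and Savage (1956) with the neighbourhood construction of Donoho (1988).

**Theorem 4.2.**

1. *Let $a>0$. Every lower bound that is honest on $\mathcal F$ satisfies $\limsup\mathbb P_F(L_n>\underline\Delta_a(F))\le\alpha$ for all $F\in\mathcal F$. There is such a bound that converges almost surely to $\underline\Delta_a(F)$ for all $F\in\mathcal F$.*
2. *Let $a>0$. If $F$ is NBUE and not exponential, then $\underline\Delta_a(F)<\Delta_a(F)$. Hence no lower bound that is honest on $\mathcal F$ is consistent at $F$.*
3. *Let $a\ge0$ and $\widetilde\Delta<1/a$, where $1/0=\infty$. For each $n$, the power of any test of $\{G\in\mathcal F:\Delta_a(G)\ge\widetilde\Delta\}$ is at most its size, at every $F\in\mathcal F$.*

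*Proof.* Let $a>0$. A substitution gives $D_F(s)=\int\big(sF(y)-\int_0^yS_F\big)^2w_s(y)\,dy$. Thus $D_F$ is differentiable, and $D_F'(1)=d_a(F)$ if $\mu_F=1$ and $m_2(F)<\infty$. Lemma 4.1 now proves the second part.

With $k_a^2=\int(1+y)^2e^{-ay}dy$, the triangle inequality yields
$$\sup_{s>0}\big|\sqrt{D_G(s)}-\sqrt{D_F(s)}\big|\le k_a\|G-F\|_\infty.\tag{7}$$
Fix $n$ and $\theta>0$, and put $G_p=(1-p)F+p\delta_{\theta/p}$, where $\delta_x$ is the unit mass at $x$. As $p\to0$, the law of the sample converges in total variation to its law under $F$. By (7), $\Delta_a(G_p)\to D_F(\mu_F+\theta)$. For each $t>\underline\Delta_a(F)$, a suitable choice of $\theta$ thus gives
$$\mathbb P_F(L_n>t)\le\sup_{G\in\mathcal F}\mathbb P_G\big(L_n>\Delta_a(G)\big).$$
Letting $t\downarrow\underline\Delta_a(F)$ proves the inequality in the first part.

The same laws prove the third part. For $a>0$, dominated convergence gives $D_F(s)\to1/a$ as $s\to\infty$. For $a=0$, we have $\int\Psi_{G_p}^2\ge\theta^3/(3p)$, so $\Delta_0(G_p)\to\infty$ by (6). In either case, $G_p$ belongs to the hypothesis for large $\theta$ and all small $p$.

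It remains to construct the bound. Put $\varepsilon_n=\sqrt{\log(2/\alpha)/(2n)}$ and
$$\underline\mu_n=\int\big(S_{\widehat F_n}-\varepsilon_n\big)_+,\qquad L_n=\Big(\inf_{s>\underline\mu_n}\sqrt{D_{\widehat F_n}(s)}-k_a\varepsilon_n\Big)_+^2.$$
By Massart (1990), $\mathbb P_F(\|\widehat F_n-F\|_\infty>\varepsilon_n)\le2\exp(-2n\varepsilon_n^2)=\alpha$. On the complementary event, $\underline\mu_n\le\mu_F$, and (7) gives $L_n\le\Delta_a(F)$. Fatou's lemma and $\underline\mu_n\le\overline X_n$ show that $\underline\mu_n\to\mu_F$ almost surely. The convergence of $L_n$ follows from (7) and the continuity of $D_F$. $\square$

### 4.2 The optimal lower bound for $a=0$

From now on $a=0$. As in (1), put
$$b(F)=\tfrac23\max(-d_0(F),0)^{3/2}=-\min_{s\ge0}\big(d_0(F)s+s^3/3\big),\tag{8}$$
and let $\widehat b_n=b(\widehat F_n)$. If $\tau>0$, the expression maximised in (1) tends to $-\infty$ as $\alpha e^\kappa\uparrow1$, locally uniformly in the parameters. Hence the supremum is attained at some $\kappa^*$, and $C_\alpha(\tau,b)$ is continuous in $(\alpha,\tau,b)$ for $\tau>0$.

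With the scaled data $Y_j=X_j/\overline X_n$, define the event $E_n=\{n^{-1}\sum_jY_j^3\le\log^2n\}$ and the bound
$$L_n^*=\mathbf 1_{E_n}\Big(\frac{T_{n,0}}n-\frac{C_\alpha(\widehat\tau_n,\widehat b_n)+\eta_n}{\sqrt n}\Big).$$

**Theorem 4.3.** *The bound $L_n^*$ is honest on $\mathcal F$. If $m_3(F)<\infty$, then $L_n^*-\Delta_0(F)=O_{\mathbb P}(n^{-1/2})$ under $F$. If in addition $\tau=\tau_0(F)>0$, then with $b=b(F)$,*
$$\lim_{n\to\infty}\mathbb P_F\Big(\sqrt n\big(\Delta_0(F)-L_n^*\big)\le t\Big)=\Phi\Big(\frac{t-C_\alpha(\tau,b)}\tau\Big),\qquad t\in\mathbb R.$$

*Proof.* If $m_3(F)<\infty$, then $\mathbb P_F(E_n)\to1$. The last two assertions thus follow from Theorem 2.3, since $C_\alpha$ is bounded on bounded sets and continuous for $\tau>0$.

To prove honesty, let $G_n\in\mathcal F$ be arbitrary, and put $B_n=\{L_n^*>\Delta_0(G_n)\}\subset E_n$. It suffices to show that each subsequence has a further subsequence along which $\limsup\mathbb P_{G_n}(B_n)\le\alpha$.

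*Step 1: truncation.* Put $r_n=(n\log^2n)^{1/3}$, so that $\max_jY_j\le r_n$ on $E_n$. By continuity, there is $t_n>0$ with
$$\int\min(x/t_n,1)\,dG_n(x)=\frac1{2r_n}.\tag{9}$$
The average $U_n=n^{-1}\sum_j\min(X_j/t_n,1)$ has variance at most $1/(2nr_n)$. Hence $\mathbb P_{G_n}(U_n\ge1/r_n)\le2r_n/n\to0$. If $\max_jX_j>t_n$, then $U_n\ge\overline X_n/\max_jX_j$, and on $E_n$ this is at least $1/r_n$. Therefore
$$\mathbb P_{G_n}\big(E_n,\ \max_jX_j>t_n\big)\to0.$$
Let $p_n=S_{G_n}(t_n)$ and $\kappa_n=np_n$, and let $F_n$ be $G_n$ conditioned on $(0,t_n]$. Then
$$\mathbb P_{G_n}(B_n)\le e^{-\kappa_n}\,\mathbb P_{F_n}(B_n)+o(1).\tag{10}$$
We may assume $\kappa_n\to\kappa\in[0,\infty]$. If $\kappa\ge\log(1/\alpha)$, then (10) finishes the proof, so let $\kappa<\log(1/\alpha)$. By scale invariance we may also assume $\mu_{F_n}=1$. Equation (9) now reads $(1-p_n)/t_n+p_n=1/(2r_n)$. Since $p_n=O(1/n)$, we obtain $t_n\sim2r_n$.

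*Step 2: the third moment of the truncated law.* Write $m_3=m_3(F_n)$. Under $F_n$, the variance of $\overline X_n$ is at most $t_n/n\to0$. The variance of $n^{-1}\sum_jX_j^3$ is at most $t_n^3m_3/n=O(m_3\log^2n)$. If $m_3/\log^2n\to\infty$, it follows that $n^{-1}\sum_jY_j^3/m_3\to1$ in probability. Then $\mathbb P_{F_n}(E_n)\to0$, and (10) again finishes the proof. We may thus assume $m_3=O(\log^2n)$, so that Lemma 3.1 applies.

*Step 3: the effect of the unobserved tail.* We claim that
$$\sqrt n\big(\Delta_0(G_n)-\Delta_0(F_n)\big)\ge-b(F_n)\sqrt{\kappa_n}-O\big(n^{-1/10}\log^2n\big).\tag{11}$$
This is trivial if $p_n=0$. Otherwise, compare $G_n$ with $F_n$ in the notation of Section 2. We have $h=p_nF_n$ on $(0,t_n)$ and $h=S_{G_n}$ on $[t_n,\infty)$. Hence $0\le h\le p_n$, and $\theta=\mu_{G_n}-1$ equals both $W$ and $H(0)$. It follows that
$$\Psi_{G_n}(y)\ge H(y)\ge(\theta-p_ny)_+,\qquad\int H^2\ge\frac{\theta^3}{3p_n}.\tag{12}$$

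Suppose first that $\theta>n^{-3/10}$. By (6) and (12),
$$\Delta_0(G_n)\ge\frac1{3p_n}\Big(\frac\theta{1+\theta}\Big)^3-1\ge\frac{n^{1/10}}{24\kappa_n}-1.$$
For large $n$ this exceeds $\Delta_0(F_n)\le m_3/2$, and (11) holds.

Now suppose that $\theta\le n^{-3/10}$, and write $d=d_0(F_n)=O(\log^2n)$. From (2) and $0\le h\le p_n$ we get
$$\int\psi_{F_n}\,dG_n=\int\psi_{F_n}'h\ge d\theta-2p_n\int(1+y)|z_{F_n}(y)|\,dy\ge d\theta-Kp_nm_3.$$
The remainder in Lemma 2.1 is bounded by $K(m_3\theta^2+p_n\theta)$. Together with (12), this gives
$$\Delta_0(G_n)-\Delta_0(F_n)\ge d\theta+\frac1{3p_n}\Big(\frac\theta{1+\theta}\Big)^3-O\big(n^{-3/5}\log^2n\big).$$
Put $s=\theta/((1+\theta)\sqrt{p_n})$. The first two terms on the right equal $\sqrt{p_n}\,(ds+s^3/3)+O(|d|\theta^2)$. Thus (11) follows from (8).

*Step 4: the error probability.* Let $q_n=\Phi^{-1}(1-\alpha e^{\kappa_n})$, which converges to a finite limit. By (1),
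$$C_\alpha(\widehat\tau_n,\widehat b_n)\ge q_n\widehat\tau_n+\widehat b_n\sqrt{\kappa_n}.$$
With $N_n$ as in Lemma 3.1, inequality (11) shows that $B_n$ implies
$$N_n>q_n\widehat\tau_n+\big(\widehat b_n-b(F_n)\big)\sqrt{\kappa_n}+\eta_n-O\big(n^{-1/10}\log^2n\big).$$
Under $F_n$, the difference $\widehat\tau_n-\tau_0(F_n)$ is negligible. So is $\widehat b_n-b(F_n)$, because
$$|\widehat b_n-b(F_n)|\le\max\big(|\widehat d_n|,|d_0(F_n)|\big)^{1/2}\,|\widehat d_n-d_0(F_n)|.$$
Lemma 3.1 therefore gives $\limsup\mathbb P_{F_n}(B_n)\le\alpha e^\kappa$. By (10), $\limsup\mathbb P_{G_n}(B_n)\le\alpha$. $\square$

The matching lower bound applies even to procedures that are tailored to the law $F$.

**Theorem 4.4.** *Let $m_2(F)<\infty$, $\tau=\tau_0(F)>0$ and $b=b(F)$, and let $\kappa^*$ attain the supremum in (1). Every lower bound $L_n$ for $\Delta_0$ that is honest on $\mathcal F$ satisfies*
$$\limsup_{n\to\infty}\mathbb P_F\Big(\sqrt n\big(\Delta_0(F)-L_n\big)\le t\Big)\le\Phi\Big(\frac{t-C_\alpha(\tau,b)}\tau\Big)\qquad\text{for all }t\ge b\sqrt{\kappa^*}.$$
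*In particular, if $L_n=T_{n,0}/n-(c+o_{\mathbb P}(1))/\sqrt n$ under $F$, then $c\ge C_\alpha(\tau,b)$. If $F$ is also NBUE, then $C_\alpha(\tau,b)>\tau\Phi^{-1}(1-\alpha)$.*

*Proof.* Assume $\mu_F=1$, and write $d=d_0(F)$ and $\kappa=\kappa^*$. If $b=0$, then $\kappa=0$. If $b>0$, the function maximised in (1) has right derivative $+\infty$ at zero, so $\kappa>0$ and $C_\alpha(\tau,b)>\tau\Phi^{-1}(1-\alpha)$. Since $\tau>0$ excludes the exponential laws, Lemma 4.1 proves the last assertion.

Choose $g$ and $\rho$ as in Section 3, and let $\vartheta>(t-b\sqrt\kappa)/\rho\ge0$. If $b=0$, put $G_n=F_{n,-\vartheta}$. If $b>0$, put
$$G_n=(1-p_n)F_{n,-\vartheta}+p_n\delta_{x_n},\qquad p_n=\frac\kappa n,\qquad x_n=\frac s{\sqrt{p_n}},\qquad s=\sqrt{-d}.$$
In the latter case, comparison with $F$ gives, uniformly in $y$,
$$h(y)=p_n\mathbf 1\{y<x_n\}+O(n^{-1/2})S_F(y),\qquad H(y)=p_n(x_n-y)_++O(n^{-1/2})\Psi_F(y).$$
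Hence $W=O(n^{-1/2})$, $\int h^2=O(1/n)$ and $\sqrt n\int H^2\to\sqrt\kappa\,s^3/3$. Since $\psi_F(x)/x\to d$, we also have $\sqrt n\int\psi_F\,dG_n\to-\vartheta\rho+\sqrt\kappa\,ds$. Lemma 2.1 yields
$$\sqrt n\big(\Delta_0(G_n)-\Delta_0(F)\big)\to-\vartheta\rho-b\sqrt\kappa<-t.$$
For $b=0$, the same relation follows from (4).

For large $n$, the event $A_n=\{L_n\ge\Delta_0(F)-t/\sqrt n\}$ thus implies $L_n>\Delta_0(G_n)$. Moreover,
$$\mathbb P_{G_n}(A_n)\ge(1-\kappa/n)^n\,\mathbb P_{n,-\vartheta}(A_n).$$
Honesty gives $\limsup\mathbb P_{n,-\vartheta}(A_n)\le\alpha e^\kappa$, and (5) then shows that
$$\limsup\mathbb P_F(A_n)\le\Phi\big(\Phi^{-1}(\alpha e^\kappa)+\vartheta\big).$$
Let $\vartheta\downarrow(t-b\sqrt\kappa)/\rho$ and $\rho\to\tau$. The argument of $\Phi$ tends to $(t-C_\alpha(\tau,b))/\tau$, which proves the inequality. For a bound with margin $c$, Theorem 2.3 shows that the probability tends to $\Phi((t-c)/\tau)$. Hence $c\ge C_\alpha(\tau,b)$. $\square$

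**Remark 4.5.**

1. The condition $t\ge b\sqrt{\kappa^*}$ means that the right-hand side in Theorem 4.4 is at least $\alpha e^{\kappa^*}$. If $m_3(F)<\infty$ and $\tau>0$, then $L_n^*$ thus asymptotically minimises all quantiles of the shortfall $\sqrt n(\Delta_0(F)-L_n)$ above this level.
2. If $z_F\ge0$, as for laws with decreasing failure rate, then $b=0$ by Lemma 4.1. At such laws the margin in Theorem 4.3 is the usual $\tau\Phi^{-1}(1-\alpha)$.
3. Validity for every $n$ can be obtained, non-constructively, by the diagonal argument of Derumigny et al. (2025, Proposition 2.2). For $k\ge2$, the bound built at level $\alpha(1-1/k)$ has error at most $\alpha$ on $\mathcal F$ for all $n\ge n_k$, where we take $n_k$ strictly increasing. Use it for $n_k\le n<n_{k+1}$, and use $0$ for $n<n_2$. Since $C_\alpha$ is continuous in $\alpha$, the limit in Theorem 4.3 is unchanged.

**Example 4.6.** For $F=\Gamma(2,2)$ we have $z_F(y)=-ye^{-2y}$. At $a=0$, integration gives
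$$\psi_F(x)=\frac{25-11x}{32}-\Big(1+\frac{3x}2\Big)e^{-2x},\qquad d_0=-\frac{11}{32},\qquad\tau_0^2=\frac{247}{18432}.$$
For $\alpha=0.05$, numerical evaluation of (1) gives $C_\alpha\approx0.262$ and $\alpha e^{\kappa^*}\approx0.125$, whereas $\tau_0\Phi^{-1}(0.95)\approx0.190$. Validity over all of $\mathcal F$ thus increases the margin by about 37%.

At $a=1$, we have $\Delta_1(F)=0.016$ but $D_F(9/8)<0.0087$. A bound that is honest on $\mathcal F$ therefore exceeds 55% of the true distance with asymptotic probability at most $\alpha$.

## 5 Conclusions and Outlook

Under a bound on the third moment, the interval of Ebner (2022) should be rescaled by the factor $\tau_a/\sigma_a$, and no further first-order gain is possible at laws with $m_3(F)<M$. Without a moment bound, the tuning parameter decides what can be inferred. Baringhaus and Henze (2008) and Ebner (2022) recommend $1\le a\le2$ for testing. Among all $a\ge0$, however, only $a=0$ admits honest lower bounds that are consistent at non-exponential NBUE laws, and (1) is the optimal margin there whenever $\tau_0>0$.

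Our optimality results are asymptotic, and we have not studied how to choose $\eta_n$ or the threshold in $E_n$ for moderate samples. Theorem 4.4 needs two moments, while attainment in Theorem 4.3 is proved under three. We do not know whether a single procedure attains the bound at all laws with finite variance and $\tau_0>0$. The optimal rate at laws with infinite variance and finite $\Delta_0$ is also open. Finally, the unweighted statistic of Klar (2001) contains the same term $\int\Psi_G^2$, so it is natural to ask whether a constant of the form (1) is optimal there as well.

## References

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27, 1115–1122.

Baringhaus, L., Ebner, B. and Henze, N. (2017). The limit distribution of weighted $L^2$-goodness-of-fit statistics under fixed alternatives, with applications. *Ann. Inst. Statist. Math.* 69, 969–995.

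Baringhaus, L. and Henze, N. (2000). Tests of fit for exponentiality based on a characterization via the mean residual life function. *Statist. Papers* 41, 225–236.

Baringhaus, L. and Henze, N. (2008). A new weighted integral goodness-of-fit statistic for exponentiality. *Statist. Probab. Lett.* 78, 1006–1016.

Deep, V., Bassamboo, A. and Juneja, S. (2025). Asymptotic optimality theory of confidence intervals of the mean. arXiv:2501.19126.

Derumigny, A., Girard, L. and Guyonvarch, Y. (2025). Can we have it all? Non-asymptotically valid and asymptotically exact confidence intervals for expectations and linear regressions. arXiv:2507.16776.

Donoho, D. L. (1988). One-sided inference about functionals of a density. *Ann. Statist.* 16, 1390–1420.

Ebner, B. (2022). The test of exponentiality based on the mean residual life function revisited. arXiv:2209.05153. All references are to the arXiv version.

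Klar, B. (2001). Goodness-of-fit tests for the exponential and the normal distribution based on the integrated distribution function. *Ann. Inst. Statist. Math.* 53, 338–353.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18, 1269–1283.

Romano, J. P. and Wolf, M. (2000). Finite sample nonparametric inference and large sample efficiency. *Ann. Statist.* 28, 756–778.

Shanbhag, D. N. (1970). The characterizations for exponential and geometric distributions. *J. Amer. Statist. Assoc.* 65, 1256–1259.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Zhu, Y. and Duchi, J. C. (2026). Finite-sample nonparametric mean tests: Leave-one-out duality and asymptotic optimality. arXiv:2609.05360.
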